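# On the Absence of a Best Learner for the Halting Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lathrop showed that the Halting Problem can be learned from examples by estimating a timeout. We ask how many examples are needed when the halting programs are generated by coin flips on a universal prefix-free machine. For learners that output a timeout, the answer is $(1+o(1))\,\epsilon^{-1}\ln(1/\delta)$ as $\epsilon\to0$. Among learners that may output any total predicate, none is best: each needs some constant fraction of that number, and each positive fraction is enough for some learner. The fraction is governed by the size of the learner. As $\epsilon\to0$, the best learner of $b$ bits needs the fraction $2^{-b+O(\log b)}$. The construction rests on a limit theorem for Chaitin's halting probability: *the run-time and the length of a random halting program have asymptotically equal tails.*

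## 1 INTRODUCTION

Is there a best way to learn the Halting Problem? Lathrop's learner (Lathrop 1996) watches some programs halt, chooses a number $K$, and outputs the predicate "halts within $K$ steps." He notes that this hypothesis class is a poor one, and leaves room for cleverer predicates. We ask whether cleverer predicates can save *examples*, when the positive examples come from the standard distribution on halting programs (Chaitin 1975).

They can save any constant factor, and no more. Each added bit of program roughly halves the number of examples that the learner needs, and the halving never stops. With timeouts as hypotheses, added bits save nothing asymptotically. Both results depend on the halting probability, which Lathrop regarded as remote from his problem.

### 1.1 ORGANIZATION

Section 2 fixes notation and collects tools. Section 3 finds the exact asymptotic cost of learning a timeout. Section 4 proves the limit theorem for run-times and lengths. Section 5 uses it to build a learner of $b+O(\log b)$ bits that needs $2^{-b}$ times as many examples. Section 6 gives the matching lower bound and concludes that no learner is best. Section 7 discusses the limits of these results.

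### 1.2 BACKGROUND

Fix a Turing machine $U$ whose halting set $H\subseteq\{0,1\}^*$ is prefix-free. We assume $U$ is universal: for every machine $V$ with prefix-free halting set there is a string $\pi$ such that $U$ on $\pi x$ has the same halting behavior and output as $V$ on $x$. An instance is a string, and it is positive if it lies in $H$. Put

$$\Omega=\sum_{p\in H}2^{-|p|},\qquad \mathbf D^+(p)=2^{-|p|}/\Omega .$$

We use the model of Kearns (Kearns 1990), as Lathrop does. A call to POS returns an independent draw from $\mathbf D^+$. A call to NEG returns an independent draw from an arbitrary, unknown distribution $\mathbf D^-$ on negative instances. The parameters $\epsilon$ and $\delta$ range over $1/3,1/4,1/5,\dots$

A *learner* is an algorithm that reads $\epsilon$ and $\delta$, computes an integer $N=N(\epsilon,\delta)$, and then makes at most $N$ calls to POS and NEG. After computing $N$ it may toss coins. It either outputs a predicate or runs forever. Its *size* is the length of the shortest input on which $U$ prints its text.

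A run is *good on positives* if it outputs a total predicate with error at most $\epsilon$ under $\mathbf D^+$. *Good on negatives* is defined likewise with $\mathbf D^-$. We say that the learner:

- *succeeds* at $(\epsilon,\delta)$ if, for every $\mathbf D^-$, the run is good on both with probability greater than $1-\delta$;
- *learns* if it succeeds at every $(\epsilon,\delta)$;
- is *safe* if, for every $\epsilon$, $\delta$ and $\mathbf D^-$, the run is good on negatives with probability greater than $1-\delta$;
- *eventually learns* if it is safe and, for some $\epsilon_0>0$, succeeds whenever $\epsilon\le\epsilon_0$.

A learner that learns also eventually learns. Both the target and $\mathbf D^+$ are fixed in advance, so examples are needed only because the learner must be an algorithm. We count them in units of

$$N^*=\epsilon^{-1}\ln(1/\delta).$$

### 1.3 INTUITION

How can a fixed number of bits replace a number of examples that grows without bound?

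Consider the programs that halt, but not within $s$ steps. Some are longer than $s$, and could not have finished. Call the others *overdue*. The famous slow programs, the busy beavers, are overdue. We show that overdue programs carry a vanishing share of the remaining probability.

It follows that, for any $b$, a timeout that grows computably with the length of the program catches all but a $2^{-b}$ share of what a fixed timeout misses. The timeout function can be specified by counting the episodes in which overdue programs exceed that share. Because $\Omega$ is random there are at most about $2^b$ episodes, so about $b$ bits suffice.

Conversely, a program that begins with a copy of a $b$-bit learner can wait until that learner predicts it will run forever, and then halt. Such programs keep a share of order $2^{-b}$ at every time scale.

### 1.4 RELATED WORK

The closest work is Lathrop's, whose fixed-sample algorithm draws $16\epsilon^{-1}\delta^{-1}$ examples under any distribution. Calude and Dumitrescu (2020) also estimate a timeout from sampled run-times, and Calude and Stay (2008) show that long run-times are effectively rare. Bienvenu, Desfontaines and Shen (2016) study approximate halting tests that receive no examples. They show that every test has positive lower error density, and that this density can be arbitrarily small. Computable PAC learning (Agarwal et al. 2020; Sterkenburg 2022; Delle Rose et al. 2023) chiefly asks which classes are learnable. Our main result resembles Blum's speed-up theorem (Blum 1967), with examples as the resource and constant factors as the gain.

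The closest result on $\Omega$ is due to Barmpalias and Lewis-Pye (2017). Their theorem implies that any two *computable* increasing approximations to $\Omega$ have errors whose ratio tends to 1. Theorem 2 extends this conclusion to approximation by program length, which is not computable. Agreement of the two tails within a constant factor follows from standard facts on a priori probability (see Bienvenu and Shen 2012; Andreev 2016). The speed-up requires the factor to be 1.

Several techniques are borrowed. Lemma 1 and part 1.A are standard. Part 1.B uses the averaging argument against superefficient estimators (see Vovk 2009) and iterates open sets in the manner of Kučera (1985). Section 4 uses two devices from real analysis, shifted dyadic grids and stopping times. The checkpoints of Section 5 resemble the construction of dense computable subsets of enumerable sets (Downey, Jockusch and Schupp 2013). Section 6 is a quantitative form of the diagonal argument (Turing 1936).

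## 2 MATHEMATICAL PRELIMINARIES

The letter $p$ always denotes a member of $H$, and $\#(p)$ is its run-time. We assume that $U$ reads its input before halting, so $\#(p)\ge|p|$. The empty string is negative, because $H$ is infinite and prefix-free.

For $S\subseteq H$ let $w(S)=\sum_{p\in S}2^{-|p|}$. The set $H_s=\{p:\#(p)\le s\}$ is finite and can be listed from $s$. Put $\Omega_s=w(H_s)$, and let $\mathbf D_s^+$ be $\mathbf D^+$ conditioned on $H_s$. Define

$$R(s)=w\{p:\#(p)>s\},\qquad L(s)=w\{p:|p|>s\},\qquad B(s)=w\{p:|p|\le s<\#(p)\}.$$

Thus $B(s)$ is the weight of the programs overdue at stage $s$, and

$$R(s)=\Omega-\Omega_s=L(s)+B(s).$$

Lebesgue measure is written $\mu$. A set of reals is *effectively open* if it is the union of a computably enumerable list of open rational intervals.

A *cell* of the first grid is an interval $(j2^{-k},(j+1)2^{-k})$, where $j$ and $k\ge0$ are integers. The second grid is the first shifted by $1/3$. Two cells of the same grid are nested or disjoint.

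### 2.1 STANDARD FACTS

**Fact 1** ($\Omega$ is random: Chaitin 1975; for this form, due to Solovay, see Downey and Hirschfeldt 2010.) If $G_1,G_2,\dots$ are effectively open, uniformly in the index, and $\sum_j\mu(G_j)<\infty$, then $\Omega$ lies in only finitely many $G_j$.

In particular $\Omega$ is irrational. So $L(s)$ is irrational, while $B(s)$ is a finite sum and is rational.

**Fact 2** A closed interval of length $x$, where $0<x<1/3$, lies in a cell $I$ of one of the two grids with $3x<\mu(I)\le6x$.

To see this, take $3x<2^{-k}\le6x$. At scale $2^{-k}$, endpoints of different grids are at least $2^{-k}/3>x$ apart. The interval therefore contains endpoints of at most one grid.

### 2.2 LEMMAS

**Lemma 1** Let $g$ map $H$ to the non-negative integers, and let $\gamma>0$. Let $K$ be at least the largest value of $g$ on $N\ge\gamma^{-1}\ln(1/\delta)$ positive examples. Then $\mathbf D^+\{g>K\}\le\gamma$ with probability greater than $1-\delta$.

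**Proof:** We may assume $\gamma<1$. Let $t$ be least with $\mathbf D^+\{g>t\}\le\gamma$. Then $\mathbf D^+\{g\ge t\}>\gamma$, so $K<t$ has probability less than $(1-\gamma)^N\le\delta$. □

**Lemma 2** Run a learner with the same $\epsilon,\delta$ in two experiments, $E$ and $E_0$. Suppose each possible answer of POS or NEG is at least $1-\gamma$ times as likely in $E$ as in $E_0$, where $0<\gamma<1$. Then every event concerning the run is at least $(1-\gamma)^N$ times as likely in $E$ as in $E_0$.

**Proof:** Fix the coins. The run is then determined by a sequence of at most $N$ answers, whose probability is the product of their probabilities. Sum over sequences and average over coins. □

**Lemma 3** $sR(s)\to\infty$ as $s\to\infty$.

**Proof:** Apply Fact 1 to the intervals $(\Omega_{4^j},\Omega_{4^j}+2^{-j})$. This gives $R(4^j)\ge2^{-j}$ for large $j$. Hence $sR(s)\ge 2^{j-2}$ for $4^{j-1}<s\le4^j$. □

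## 3 LEARNING A FIXED TIMEOUT

A *timeout learner* outputs only an integer $K$, which stands for the predicate "$U$ halts on $x$ within $K$ steps." This is Lathrop's hypothesis class. We show that the obvious timeout learner is asymptotically optimal, even against competitors of any size that toss coins and sometimes fail to halt.

### 3.1 THE LEARNING ALGORITHM

The learner $\mathcal A_T$ has four steps.

1. Read $\epsilon$ and $\delta$.
2. $N\leftarrow\lceil N^*\rceil$.
3. Draw $N$ examples from POS, and run each until it halts.
4. Output the largest run-time observed.

### 3.2 PROOF THAT $\mathcal A_T$ IS AN OPTIMAL TIMEOUT LEARNER.

**Theorem 1**

1.A $\mathcal A_T$ learns.

1.B If a timeout learner eventually learns, then $\liminf_{\epsilon\to0}N/N^*\ge1$ for every $\delta$.

**Proof:**

**1.A** A timeout accepts no negative instance. For positive instances, apply Lemma 1 with $g=\#$ and $\gamma=\epsilon$. □ (1.A)

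**1.B** Fix $\delta$, and let NEG always return the empty string. Suppose that for some rational $a$ with $0<a<1$ there are arbitrarily small $\epsilon$ with $N\le aN^*$. Put $n=\lceil aN^*\rceil$, and call $\epsilon$ *usable* if $\epsilon\le\epsilon_0$ and $N\le n$. Usability is decidable, and there are arbitrarily small usable $\epsilon$. We contradict Fact 1 in three steps.

**1.B.i** *The success probability as a function of $\Omega$.* Let $\epsilon$ be usable. Draw $n$ positive examples in advance, and raise the learner's output, if necessary, to their largest run-time. This cannot increase the error.

Let $P(K\mid p_1,\dots,p_n)$ be the probability, over the coins, that the resulting output is $K$. Put

$$m_K=\sum_{p_1,\dots,p_n}2^{-|p_1|-\dots-|p_n|}\,P(K\mid p_1,\dots,p_n).$$

An output $K\le s$ arises only from examples in $H_s$, so $\sum_{K\le s}m_K\le\Omega_s^n$. Hence, for every real $z>0$,

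$$\sum_{K:\ \Omega_K<z}m_K\le z^n. \tag{1}$$

Define

$$F(z)=z^{-n}\sum_{K:\ (1-\epsilon)z<\Omega_K<z}m_K .$$

The timeout $K$ is good on positives exactly when $\Omega_K>(1-\epsilon)\Omega$, since equality cannot occur. So $F(\Omega)$ is the probability of a good run, and $F(\Omega)>1-\delta$. The numbers $m_K$ are computably approximable from below. Therefore $\{z:F(z)>1-\delta\}$ is effectively open, uniformly in $\epsilon$.

**1.B.ii** *Shrinking an interval.* Let $0<u<v$ be rational, and put $q=1-(1-\epsilon)^n$. For every $y>0$,

$$\int_y^{y/(1-\epsilon)}z^{-n-1}\,dz=q\int_y^\infty z^{-n-1}\,dz .$$

Only those $K$ with $(1-\epsilon)u<\Omega_K<v$ contribute to $F$ on $(u,v)$. Apply the identity to each of them with $y=\Omega_K$, and then apply (1):

$$\int_u^vF(z)\,\frac{dz}z\ \le\ q\int_{(1-\epsilon)u}^\infty\min(z,v)^n\,z^{-n-1}\,dz\ =\ q\left(\ln\frac vu+\ln\frac1{1-\epsilon}+\frac1n\right).$$

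As $\epsilon\to0$, the right side tends to $(1-\delta^a)\ln(v/u)$. Fix a rational $\kappa$ with

$$\frac{1-\delta^a}{1-\delta}<\kappa<1 .$$

Given $u$ and $v$, we can search for a usable $\epsilon$ that makes the right side less than $\kappa(1-\delta)\ln(v/u)$. Let $\nu$ be the measure $dz/z$. By Markov's inequality, the effectively open set $\{z\in(u,v):F(z)>1-\delta\}$ has at most $\kappa$ times the $\nu$-measure of $(u,v)$. It contains $\Omega$ if $(u,v)$ does.

**1.B.iii** *Iteration.* Let $G_0=(u_0,1)$, where $u_0<\Omega$ is a positive rational. Given $G_j$, enumerate it as a disjoint union of open rational intervals, discarding only rational points. Shrink each interval as in 1.B.ii, and let $G_{j+1}$ be the union of the results.

Every $G_j$ contains $\Omega$, and $\mu(G_j)\le\nu(G_j)\le\kappa^j\nu(G_0)$. This contradicts Fact 1. □ (1.B) □ (1)

## 4 RUN-TIME AND LENGTH

We now show that overdue programs are asymptotically negligible. We also bound the information needed to locate, in the limit, a stage after which their share stays small.

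### 4.1 LAGS AND CHAINS

Order $H$ by run-time, breaking ties lexicographically. Starting from 0, assign to each $p$ in turn the next half-open interval of length $2^{-|p|}$. Then $H_s$ fills $[0,\Omega_s)$, and $H$ fills $[0,\Omega)$. For $y$ in the interval of $p$, define

$$\operatorname{lag}(y)=\Omega_{\#(p)}-\Omega_{|p|}.$$

This is the weight that halts after stage $|p|$, up to and including the stage at which $p$ halts.

Let $\eta>0$ be rational. An *$\eta$-chain of length $n$* is a sequence $I_1\supsetneq\dots\supsetneq I_n$ of cells of one grid such that, for each $i$,

$$\mu\bigl\{y\in I_i\cap[0,\Omega):\ \eta\mu(I_i)\le\operatorname{lag}(y)<\eta\mu(I_{i-1})\bigr\}>\eta\mu(I_i). \tag{2}$$

For $i=1$ the upper limit on the lag is omitted. Let $G(\eta,n)$ be the union of the last cells of all such chains.

**Lemma 4** $G(\eta,n)$ is effectively open, uniformly in $\eta$ and $n$, and has measure at most $2/(\eta n)$.

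**Proof:** The interval and lag of $p$ are known once $p$ halts. So the left side of (2) is computably approximable from below, and the chains can be enumerated.

For the measure, fix one grid. Let $\mathcal F_j$ consist of the maximal cells among those that end a chain of length $j$. The cells of $\mathcal F_j$ are disjoint. For $j\ge2$, each $I\in\mathcal F_j$ lies in a unique *parent* $I'\in\mathcal F_{j-1}$, and $I'$ contains the predecessor of $I$ in its chain. By (2), the set

$$S(j,I)=\{y\in I\cap[0,\Omega):\ \eta\mu(I)\le\operatorname{lag}(y)<\eta\mu(I')\}$$

has measure greater than $\eta\mu(I)$. For $j=1$ we again omit the upper limit.

These sets are pairwise disjoint. This is clear when the cells are disjoint. Otherwise we have intersecting cells $I\in\mathcal F_j$ and $J\in\mathcal F_k$ with $j<k$. Following parents from $J$ leads to $I$, so $J'\subseteq I$. The lag is then less than $\eta\mu(I)$ on $S(k,J)$, and at least $\eta\mu(I)$ on $S(j,I)$.

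All the sets lie in $[0,1)$, so

$$\eta\sum_{j=1}^n\mu\Bigl(\bigcup\mathcal F_j\Bigr)\le1 .$$

The terms do not increase with $j$, so the last is at most $1/(\eta n)$. Add the bounds for the two grids. □

### 4.2 PROOF THAT THE TWO TAILS AGREE.

Call a stage $s$ *$b$-bad* if $B(s)>2^{-b}L(s)$.

**Theorem 2**

2.A There is a total computable function $g$ with the following property. For every sufficiently large $b$ there are integers $M<b^22^{b+1}$ and $\sigma$ such that no stage $s\ge\sigma$ is $b$-bad, and $g(b,M,u)=\sigma$ for all large $u$.

2.B The tails of run-time and length satisfy

$$\lim_{s\to\infty}\frac{\mathbf D^+\{p:\#(p)>s\}}{\mathbf D^+\{p:|p|>s\}}=1 .$$

**Proof:**

**2.A** Put $\theta=2^{-b}$ and $\eta=\theta/24$. Fix a stage $v_0$, independent of $b$, with $R(v_0)<1/3$. For $i=1,2,\dots$ define:

- $s_i$, the least $b$-bad stage that is at least $v_{i-1}$ (if there is none, the sequence ends);
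- $u_i$, the least stage with $R(u_i)<\theta R(s_i)/8$;
- $v_i$, the least stage that is at least $u_i$ and by which every $p$ with $|p|\le u_i$ has halted.

Let $M$ be the number of terms $s_i$, possibly infinite. We show that these terms produce a chain, deduce the bound on $M$, and then construct $g$.

**2.A.i** *The chain.* Write $R_i=R(s_i)$. By Fact 2, choose a cell $I_i\supseteq[\Omega_{s_i},\Omega]$ with $3R_i<\mu(I_i)\le6R_i$. Since $R_{i+1}<R_i/8$, the lengths of these cells strictly decrease.

The programs overdue at $s_i$ occupy a subset of $[\Omega_{s_i},\Omega)$. Because $s_i$ is $b$-bad and $R=L+B$, its measure is

$$B(s_i)>\frac{\theta R_i}{1+\theta}\ge\frac{\theta R_i}2 .$$

Remove the points below $\Omega_{s_i}+\theta R_i/4$, and call the remainder $O_i$. Then $\mu(O_i)>\theta R_i/4\ge\eta\mu(I_i)$.

Let $y\in O_i$ lie in the interval of $p$. We have $|p|\le s_i$ and $y<\Omega_{\#(p)}$, so

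$$\operatorname{lag}(y)\ge y-\Omega_{s_i}\ge\theta R_i/4\ge\eta\mu(I_i).$$

If $i\ge2$, then $\#(p)>s_i\ge v_{i-1}$, which forces $|p|>u_{i-1}$. Therefore

$$\operatorname{lag}(y)\le R(u_{i-1})<\theta R_{i-1}/8<\eta\mu(I_{i-1}).$$

So (2) holds for every $i$. It still holds if $I_{i-1}$ is replaced by an earlier cell, since earlier cells are longer. All the cells contain $\Omega$, so those of the same grid are nested. Hence, if $M\ge2n$, some $n$ of the cells form an $\eta$-chain, and $\Omega\in G(\eta,n)$.

**2.A.ii** *The bound on $M$.* By Lemma 4, the set $G(2^{-b}/24,\ b^22^b)$ has measure at most $48/b^2$. By Fact 1 it contains $\Omega$ for only finitely many $b$. For every other $b$ we have $M<b^22^{b+1}$. Put $\sigma=v_M$. No stage $s\ge\sigma$ is $b$-bad.

**2.A.iii** *The function $g$.* An oracle for the Halting Problem decides membership in $H$ and compares $\Omega$ with any rational. With that oracle, a single algorithm computes $v_M$ from $b$ and $M$ by following the definitions above.

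Let $g(b,M,u)$ be the result of running this algorithm for $u$ steps, answering each query by a $u$-step simulation. Let it be 0 if no result appears. For the correct $M$, the true computation is finite and makes finitely many queries. So $g(b,M,u)=\sigma$ for all large $u$. □ (2.A)

**2.B** The ratio equals $1+B(s)/L(s)$. By 2.A, $\limsup_s B(s)/L(s)\le2^{-b}$ for all large $b$. □ (2.B) □ (2)

Lathrop's time bound involves two percentile functions, $l$ for length and $r$ for run-time. Part 2.B ties them together: for each $\gamma>0$ and all small $\epsilon$,

$$l(1-\epsilon)\ \le\ r(1-\epsilon)\ \le\ l\!\left(1-\frac{\epsilon}{1+\gamma}\right).$$

## 5 LEARNING FROM FEWER EXAMPLES

Fix $b$, $M$ and $\sigma$ as in 2.A. We construct a learner that contains the constants $b$ and $M$. It never runs an example, and uses only the length of the longest one.

### 5.1 THE LEARNING ALGORITHM

Define *checkpoints* $0=c_0<c_1<\cdots$ as follows. Given $c_i$, let $c_{i+1}$ be the least $u>c_i$ such that either $g(b,M,u)>c_i$ or

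$$w\{p:|p|\le c_i<\#(p)\le u\}\ \le\ 2^{-b}\,w\{p:c_i<|p|\le\#(p)\le u\}. \tag{3}$$

Both conditions are decidable. Let $f(k)$ be the least checkpoint that is at least $k$.

The learner $\mathcal A_b$ has five steps.

1. Read $\epsilon$ and $\delta$.
2. $N\leftarrow\lceil2^{-b}N^*\rceil$.
3. Draw $N$ examples from POS, and let $K$ be the greatest of their lengths.
4. $K\leftarrow\max(K,1/\epsilon)$.
5. Output the predicate $\mathcal L_K$, which treats an instance $x$ thus:

   A. Compute $T=f(\max(K,|x|))$.

   B. Accept if $U$ halts on $x$ within $T$ steps, and reject otherwise.

### 5.2 PROOF THAT $\mathcal A_b$ EVENTUALLY LEARNS THE HALTING PROBLEM.

**Theorem 3** For every sufficiently large $b$:

3.A every $\mathcal L_K$ is total and accepts no negative instance;

3.B there is a $K_0$ such that, for all $K\ge K_0$, the error of $\mathcal L_K$ on positive instances is at most $2^{-b}\,\mathbf D^+\{p:|p|>K\}$;

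3.C $\mathcal A_b$ eventually learns, and has size at most $b+4\log_2b+O(1)$; and

3.D some learner with $N=\lceil2^{-b}N^*\rceil$ succeeds at every $(\epsilon,\delta)$.

**Proof:**

**3.A** The predicate accepts only instances that it has seen halt. For totality, we show that every checkpoint has a successor.

If $c_i<\sigma$, then $g(b,M,u)>c_i$ for large $u$. If $c_i\ge\sigma$, then $B(c_i)\le2^{-b}L(c_i)$. This inequality is strict, since its left side is rational and its right side is not. As $u\to\infty$, the two sides of (3) converge to these two numbers, so (3) holds for large $u$. □ (3.A)

**3.B** Choose $K_0>\sigma$ such that $g(b,M,u)=\sigma$ for all $u\ge K_0$. When $c_i\ge K_0$, the condition $g(b,M,u)>c_i$ fails for every $u>c_i$. So (3) holds with $u=c_{i+1}$.

Let $K\ge K_0$, and suppose $\mathcal L_K$ rejects $p$. Choose $i$ with $c_i<\#(p)\le c_{i+1}$. The checkpoint $f(\max(K,|p|))$ is less than $\#(p)$, so it is at most $c_i$. Hence $c_i\ge K$ and $|p|\le c_i$. Thus $p$ is counted on the left side of (3) for this $i$ and $u=c_{i+1}$.

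Sum (3), with $u=c_{i+1}$, over all $i$ with $c_i\ge K$. The sets on the right are disjoint, and they contain only programs longer than $K$. So the rejected programs have weight at most $2^{-b}L(K)$. Divide by $\Omega$. □ (3.B)

**3.C** The learner is safe by 3.A. If $\epsilon\le1/K_0$, step 4 ensures $K\ge K_0$. Apply Lemma 1 to the length function with $\gamma=2^b\epsilon$. With probability greater than $1-\delta$, we get $\mathbf D^+\{p:|p|>K\}\le2^b\epsilon$. By 3.B the error is then at most $\epsilon$.

The text of $\mathcal A_b$ is computable from $b$ and $M$. A self-delimiting code for $b$ takes $2\log_2b+O(1)$ bits. After it, $M$ fits in a field of known width $b+2\log_2b+O(1)$. □ (3.C)

**3.D** Replace $1/\epsilon$ in step 4 by the constant $K_0$. The success argument of 3.C then applies to every $\epsilon$. □ (3.D) □ (3)

## 6 NO LEARNER IS BEST

It remains to show that no single learner saves more than a constant factor. We turn the learner's description into a family of halting programs that it misclassifies.

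### 6.1 THE DIAGONAL MACHINE

For a string $a$, let $\bar a$ be $a$ with each bit doubled, followed by $01$. For a non-empty string $x$, let $\mathbf D^-_{x,\epsilon}$ give probability $2\epsilon$ to $x$ and the rest to the empty string.

The experiment TEST$(\mathcal A,x,\epsilon,\delta,s)$ runs $\mathcal A$ on $(\epsilon,\delta)$ for $s$ steps. POS draws from $\mathbf D^+_s$, and NEG draws from $\mathbf D^-_{x,\epsilon}$. The test *passes* if $\mathcal A$ outputs a predicate that rejects $x$ within $s$ steps. The probability of passing is a rational number computable from the arguments.

The machine $V$ does the following.

1. Search for a decomposition of the input as $\bar a\,e\,p$ with $e,p\in H$.
2. Let $\mathcal A$ be the algorithm that $U$ prints on $e$, and put $x=a\,\bar a\,e\,p$.
3. Search for $s\ge\#(p)$ such that, for each of the finitely many pairs with $\epsilon,\delta\ge1/\#(p)$, TEST$(\mathcal A,x,\epsilon,\delta,s)$ passes with probability greater than $1-\delta$.
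4. Stop when such an $s$ is found.

The decomposition in step 1 is unique if it exists, and the strings that have one form a prefix-free set. So $U$ simulates $V$ with some prefix $\pi$. Put $d=|\pi\bar\pi|$, a constant that depends only on $U$.

### 6.2 PROOF THAT EVERY LEARNER CAN BE IMPROVED.

**Theorem 4** Let $\mathcal A$ eventually learn. Let $e$ be a string of length $b$ on which $U$ prints $\mathcal A$, and put $x_p=\pi\bar\pi ep$.

4.A For every $p\in H$, the search in step 3 succeeds on input $\bar\pi ep$, so $x_p$ is positive.

4.B For each $\delta\le1/8$ and all sufficiently small $\epsilon$, we have $N\ge2^{-b-d}N^*/12$.

**Proof:**

**4.A** Suppose the search fails. Then $x_p$ is negative, so $\mathbf D^-_{x_p,\epsilon}$ is a distribution on negative instances.

Fix one of the pairs $(\epsilon,\delta)$ in step 3. Run $\mathcal A$ with $\mathbf D^+$ and $\mathbf D^-_{x_p,\epsilon}$. Accepting $x_p$ would cost error $2\epsilon$, so by safety the learned predicate rejects $x_p$ with probability greater than $1-\delta$. This event consists of countably many finite runs. Finitely many of them already have total probability greater than $1-\delta$.

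For all large $s$, these runs fit within the step limits and use only positive examples from $H_s$. Replacing $\mathbf D^+$ by $\mathbf D_s^+$ does not lower their probabilities. Hence the test passes with probability greater than $1-\delta$ for all large $s$. There are only finitely many pairs, so the search succeeds, a contradiction. □ (4.A)

**4.B** Put $\gamma=2^{b+d+1}\epsilon$. Take $\epsilon$ so small that $\epsilon\le\min(\epsilon_0,\delta)$, $\gamma\le1/2$, and $R(1/\epsilon)>\gamma\Omega$. The last condition holds for all small $\epsilon$ by Lemma 3.

Let $t$ be least with $\mathbf D^+(H_t)\ge1-\gamma$. Then $t>1/\epsilon\ge1/\delta$. Put $X=\{x_p:\#(p)\ge t\}$. By 4.A and the minimality of $t$,

$$\mathbf D^+(X)=2^{-b-d}\,\mathbf D^+\{p:\#(p)\ge t\}>2^{-b-d}\gamma=2\epsilon .$$

Let $E_0$ be the experiment in which POS draws from $\mathbf D_t^+$ and NEG always returns the empty string. Put $\lambda=\delta(1-\gamma)^{-N}$. We compare $E_0$ with two other experiments.

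**4.B.i** Let POS draw from $\mathbf D^+$, with NEG as in $E_0$. The run fails to be good on positives with probability less than $\delta$. We have $\mathbf D^+\ge(1-\gamma)\mathbf D_t^+$ pointwise. By Lemma 2, the same failure has probability less than $\lambda$ in $E_0$.

**4.B.ii** Fix $x_p\in X$, and let $s\ge\#(p)\ge t$ be the stage found by $V$. Our pair $(\epsilon,\delta)$ is among those that $V$ tested. So with $\mathbf D_s^+$ and $\mathbf D^-_{x_p,\epsilon}$, the learner fails to output a predicate rejecting $x_p$ with probability less than $\delta$.

We have $\mathbf D_s^+\ge(1-\gamma)\mathbf D_t^+$ pointwise, and $1-2\epsilon\ge1-\gamma$. By Lemma 2, this failure also has probability less than $\lambda$ in $E_0$.

**4.B.iii** For each $x\in X$, then, the run in $E_0$ is good on positives and rejects $x$ with probability at least $1-2\lambda$. Multiply by $\mathbf D^+(x)$ and sum over $X$. A run that is good on positives rejects $\mathbf D^+$-mass at most $\epsilon$, so

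$$(1-2\lambda)\,\mathbf D^+(X)\le\epsilon .$$

Since $\mathbf D^+(X)>2\epsilon$, this forces $\lambda>1/4$. Therefore $4\delta>(1-\gamma)^N\ge\exp(-2\gamma N)$. Using $\delta\le1/8$,

$$N>\frac{\ln(1/(4\delta))}{2\gamma}\ge\frac{\ln(1/\delta)}{6\gamma}=\frac{2^{-b-d}N^*}{12}.$$

□ (4.B) □ (4)

**Corollary 1** Let $\mathcal A$ learn, and let $\theta>0$. There is another learner that learns and, for each $\delta\le1/8$ and all sufficiently small $\epsilon$, has sample size at most $\theta$ times that of $\mathcal A$.

**Proof:** Part 4.B bounds the ratio $N/N^*$ of $\mathcal A$ below by a positive constant. Apply 3.D with $b$ large enough. □

**Corollary 2** Fix $\delta\le1/8$. Among learners of size at most $b$ that eventually learn, let $\kappa(b)$ be the least value of $\limsup_{\epsilon\to0}N/N^*$. There are positive constants $c$ and $C$, depending only on $U$, such that for all large $b$,

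$$c\,2^{-b}\ \le\ \kappa(b)\ \le\ C\,b^4\,2^{-b}.$$

**Proof:** The lower bound is 4.B. For the upper bound, apply 3.C with $\lfloor b-4\log_2b-C'\rfloor$ in place of $b$, where $C'\ge0$ bounds the additive constant there. □

## 7 IMPORTANT LIMITATIONS.

The results concern the coin-flip distribution, for any universal $U$, and some such restriction is necessary. Suppose instead that $\mathbf D^+$ came from conditioning a computable probability distribution on halting. Given a total predicate with no false positives, we could list a finite set carrying all but $\epsilon^2$ of $\mathbf D^+$ and wait for its accepted members to halt. This would yield a timeout whose error is larger by at most $\epsilon^2$.

Our learners fix their sample size in advance, as Lathrop's first algorithm does. His second algorithm samples sequentially, and our lower bounds do not cover expected sample size. Theorem 4 also uses the model's requirement that the learner cope with every $\mathbf D^-$.

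The short learner of 3.C is guaranteed to be accurate only below a threshold $\epsilon_0$ that we do not bound. The learner of 3.D is accurate for every $\epsilon$, but we do not bound its size. A factor of order $b^4$ separates the two sides of Corollary 2.

Finally, the saving is in examples alone. The learner is fast, but its predicate must evaluate $f$, and we prove only that $f$ is computable. The results do not supply the polynomially evaluatable hypothesis class that Lathrop hoped for.

## References

Agarwal, S., Ananthakrishnan, N., Ben-David, S., Lechner, T., and Urner, R. (2020). On learnability with computable learners. *Proc. Algorithmic Learning Theory*, PMLR 117.

Andreev, M. (2016). Busy beavers and Kolmogorov complexity. *Proc. Computability in Europe*; arXiv:1703.05170.

Barmpalias, G., and Lewis-Pye, A. (2017). Differences of halting probabilities. *J. Computer and System Sciences 89*, 349–360.

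Bienvenu, L., Desfontaines, D., and Shen, A. (2016). Generic algorithms for halting problem and optimal machines revisited. *Logical Methods in Computer Science 12*, (2).

Bienvenu, L., and Shen, A. (2012). Random semicomputable reals revisited. *Computation, Physics and Beyond*, Lecture Notes in Computer Science 7160, Springer.

Blum, M. (1967). A machine-independent theory of the complexity of recursive functions. *J. ACM 14*, (2):322–336.

Calude, C.S., and Dumitrescu, M. (2020). A statistical anytime algorithm for the Halting Problem. *Computability 9*, (2):155–166.

Calude, C.S., and Stay, M.A. (2008). Most programs stop quickly or never halt. *Advances in Applied Mathematics 40*, (3):295–308.

Chaitin, G.J. (1975). A theory of program size formally identical to information theory. *J. ACM 22*, (3):329–340.

Delle Rose, V., Kozachinskiy, A., Rojas, C., and Steifer, T. (2023). Find a witness or shatter: the landscape of computable PAC learning. *Proc. Conference on Learning Theory*, PMLR 195.

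Downey, R.G., and Hirschfeldt, D.R. (2010). *Algorithmic Randomness and Complexity*, Springer, New York.

Downey, R.G., Jockusch, C.G., and Schupp, P.E. (2013). Asymptotic density and computably enumerable sets. *J. Mathematical Logic 13*, (2).

Kearns, M.J. (1990). *The Computational Complexity of Machine Learning*, MIT Press, Cambridge, Massachusetts.

Kučera, A. (1985). Measure, $\Pi^0_1$-classes and complete extensions of PA. *Recursion Theory Week*, Lecture Notes in Mathematics 1141, Springer, 245–259.

Lathrop, R.H. (1996). On the learnability of the uncomputable. *Proc. 13th International Conference on Machine Learning*, 302–309.

Sterkenburg, T.F. (2022). On characterizations of learnability with computable learners. *Proc. Conference on Learning Theory*, PMLR 178.

Turing, A.M. (1936). On computable numbers, with an application to the Entscheidungsproblem. *Proc. London Math. Soc.*, ser. 2, 42:230–265.

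Vovk, V. (2009). Superefficiency from the vantage point of computability. *Statistical Science 24*, (1):73–86.
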